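\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sx}{\mathsf x}
\newcommand{\su}{\mathsf u}

\title{Robust affine control of Markov jump linear systems\\ with unrestricted switching memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kotsalis and Lan design robust affine policies for partially observed Markov jump linear systems by a semidefinite program whose size is exponential in the number of past modes that the policy remembers. We give an approximation scheme that does not truncate this memory.

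Consider $r$ centered quadratic inequalities, averaged over noise and switching, that must hold for all disturbances in an intersection of ellipsoids. Let $\Lambda$ bound the horizon, the dimensions, the magnitudes of the normalized data and the mean-square growth of the open-loop system. Suppose that some policy with unrestricted memory and mean-square response at most $\Lambda$ passes the $S$-lemma test for these inequalities. Our algorithm then finds, with high probability, a randomized affine policy that meets them within a factor $1+\eps$. Design and on-line evaluation take $(\Lambda/\eps)^{O(\log(2r/\eps))}$ expected operations. This is polynomial for fixed $r$ and $\eps$, and for $r=1$ the exponent improves to an absolute constant. Under a further second-moment bound, the scheme also handles constraints on the mean and covariance bounds at listed disturbance values.

We prove two lower bounds for $r=2$. Exact feasibility is PSPACE-hard. The exponent $\log(1/\eps)$ is optimal when the sensor may depend on the mode history and can only be evaluated, a model in which our algorithm also works.
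\end{abstract}

\section{Introduction}

We study a partially observed linear system over a finite horizon $N$. Its matrices switch among $m$ observed modes according to a Markov chain, and it is driven by stochastic noise and by a set bounded disturbance. The aim is an affine output-feedback policy that meets several quadratic specifications, in expectation, for every admissible disturbance.

Kotsalis and Lan \cite{KL} made this problem convex by extending the purified outputs of \cite{BBN} to jump systems. The case without switching is developed further in \cite{KLN}. A general policy has separate gains for each of the $m^N$ mode histories. The program of \cite{KL} therefore lets the gains depend only on the current mode and the $T$ preceding ones, and its size is polynomial for fixed $T$. No guarantee relative to unrestricted memory is possible for this truncation: in an example in Section 3, every $T<N-1$ is as bad as using no feedback. We ask whether the performance of unrestricted memory can be reached without its exponential cost.

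Some neighboring problems are well understood. For one quadratic cost and a known Gaussian law, the optimal controller combines coupled Riccati equations with a Kalman filter run along the observed mode path \cite{CJ,CFM}. For one distributionally robust cost without switching, a least favorable Gaussian law reduces the design to a Kalman filter and a regulator \cite{TIKK}. Our treatment of a single constraint is a jump-system analogue of that idea. Covariance steering for jump systems is treated in \cite{WGT} through mode-conditioned moments. With several robust constraints, each has its own least favorable law, and no single filter serves all of them.

The design problem is then a multistage stochastic program with path-dependent coefficients. General sampling methods for such programs have bounds exponential in the number of stages \cite{SN,LZ,SHK}. The on-the-fly gradient methods of \cite{ZJ,CCG} avoid this by evaluating a policy recursively, only at the histories where it is needed. We use that point of view too. Their bounds concern a total error $\eps N$, and their horizon-free cost per decision is exponential in a power of $1/\eps$. Our recursion has depth $O(\log(r/\eps))$ for a relative error $\eps$ in each of $r$ robust constraints.

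Several of our tools are classical. They are policy iteration viewed as Newton's method \cite{Hewer}, Newton's method for formal series \cite{BK,EKL}, splitting of simulated paths \cite{AV}, and online gradient ascent \cite{Zink}. PSPACE-hardness is known for games against nature \cite{Papa} and for multistage programs with decision-dependent probabilities \cite{DS}. Our hard instances are convex and are driven by fair coins. The query lower bound adapts recursive Fourier sampling \cite{BV} and the bent-function instances of Forrelation \cite{AA,GS}.

Section 2 fixes notation, and Section 3 states the problem and the contributions. Section 4 develops the design procedure, Section 5 gives the lower bounds, and Section 6 concludes. The sampling arguments are in the appendices.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\dagger$ for the pseudoinverse. Semicolons stack vectors. For $\Xi\succeq0$ we put
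\[
|Y|_\Xi^2=\tr(Y\Xi Y^\T).
\]
The history $(\theta_0,\dots,\theta_t)$ is denoted by $\theta_0^t$. Only histories of positive probability are considered.

All constants in $O(\cdot)$ are absolute. We count operations of exact real arithmetic and draws of random numbers. The design procedure also makes polynomially many Euclidean projections onto an explicit set described by linear matrix inequalities. Each is a semidefinite program of polynomial size and is counted as polynomial work.

\section{Problem Statement}

\subsection{System}

Let $\theta_0,\dots,\theta_{N-1}$ be a Markov chain on $m$ modes with known law. The exogenous vector is $\xi=(1;\zeta;e)$. Here $\zeta$ is deterministic and unknown, and $e$ is a standard Gaussian vector independent of the chain. The system is
\begin{equation}\label{sys}
\begin{aligned}
x_0&=J\xi,\\
x_{t+1}&=A_t[\theta_t]x_t+B_t[\theta_t]u_t+J_t[\theta_t]\xi,\\
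y_t&=C_t[\theta_t]x_t+D_t[\theta_t]\xi,\qquad 0\le t<N.
\end{aligned}
\end{equation}
Both $\theta_t$ and $y_t$ are observed before $u_t$ is chosen. The model of \cite{KL} is the case in which $J$, $J_t$ and $D_t$ act only on the blocks of $\xi$ belonging to the corresponding time.

\subsection{Uncertainty set description}

The disturbance ranges over
\[
\mathcal D=\{\zeta:\ \zeta^\T Q_k\zeta\le1,\ 1\le k\le s\},\qquad Q_k\succeq0,\quad \textstyle\sum_kQ_k\succ0.
\]
For $\zeta\in\mathcal D$, the matrix $\Xi(\zeta)=\E[\xi\xi^\T]$ belongs to the compact convex set
\[
\mathcal Z=\left\{\diag(\Xi',I):\ \Xi'=\begin{bmatrix}1&b^\T\\ b&Z\end{bmatrix}\succeq0,\quad \tr(Q_kZ)\le1,\ 1\le k\le s\right\}.
\]
We write $I^\circ=\diag(I,0)$ for the projection that removes the noise block of $\xi$.

\subsection{Affine control laws in purified outputs}

The purified output $v_t$ is the output that \eqref{sys} would have produced with zero input. The controller obtains it by subtracting the known effect of its past inputs from $y_t$. Thus
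\[
(1;v_0;\dots;v_t)=V_t\xi,
\]
where $V_t$ is computable from $\theta_0^t$ in polynomial time. A \emph{policy} is a rule
\begin{equation}\label{pol}
u_t=H_t[\theta_0^t]\,V_t\xi .
\end{equation}
These rules generate the same trajectories as all affine output-feedback laws with full switching memory \cite[Theorem 6]{KL}. In a \emph{randomized policy}, $H_t$ may also depend on a seed that is independent of the chain and the noise. Expectations then include the seed.

The trajectory $w=(1;x_1;\dots;x_N;u_0;\dots;u_{N-1})$ has the form $w=W\xi$. The random response matrix $W$ is affine in the gains and independent of $e$.

A policy has switching memory $T$ if $H_t$ depends only on the last $T+1$ modes. To see what this can cost, take independent fair modes $\theta_t=\pm1$ and a scalar disturbance $|d|\le1$ that is stored in the state. Let $y_0=\theta_0d$, and let all later outputs vanish. The choice $u_{N-1}=\theta_0y_0$ gives $\E(u_{N-1}-d)^2=0$. If $T<N-1$, then $u_{N-1}=h+H\theta_0d$ with $(h,H)$ independent of $\theta_0$. The cost is then at least $\E(h-d)^2$, whose maximum over $d=\pm1$ is at least $1$.

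\subsection{Performance specifications}

Let $\mu_w$ and $\Sigma_w$ be the mean and covariance of $w$. There are $r$ specifications, each of one of three types:
\begin{align*}
\text{(a)}\quad&\E|F_iw|^2\le1 &&\text{for all }\zeta\in\mathcal D,\\
\text{(b)}\quad&|F_i\mu_w|^2\le1 &&\text{for all }\zeta\in\mathcal D,\\
\text{(c)}\quad&F_i\Sigma_wF_i^\T\preceq I &&\text{at a given }\zeta=\zeta_i\in\mathcal D.
\end{align*}
The leading entry of $w$ allows arbitrary targets. Types (a) and (b) are the centered inequalities of \cite{KLN}, with positive levels scaled to one. We do not treat one-sided linear constraints. Without switching, $\Sigma_w$ does not depend on $\zeta$ under \eqref{pol}, and (c) is the covariance constraint of \cite{KL}. In general $\Sigma_w$ is matrix convex in $\zeta$, so imposing (c) at several points imposes it on their convex hull.

A possibly randomized policy is \emph{$\eps$-feasible} if it satisfies all specifications with their right-hand sides multiplied by $1+\eps$. A policy is \emph{certified} if it satisfies the specifications of type (c) and, for all $\Xi\in\mathcal Z$,
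\begin{equation}\label{cert}
\E|F_iW|_\Xi^2\le1\quad\text{for type (a)},\qquad
|\E[F_iW]I^\circ|_\Xi^2\le1\quad\text{for type (b)}.
\end{equation}
Taking $\Xi=\Xi(\zeta)$ shows that a certified policy meets the specifications.

Condition \eqref{cert} is the dual form of the $S$-lemma test in \cite[Theorem 1]{KL}. Write the left side of (a) or (b) as $(1;\zeta)^\T\mathcal V(1;\zeta)$. That test asks for $\lambda_k\ge0$ with $\mathcal V\preceq\diag(1-\sum_k\lambda_k,\sum_k\lambda_kQ_k)$, and pairing this inequality with $\Xi'$ gives \eqref{cert}. Hence every policy that passes the test, for any memory $T$, is certified. For $s=1$ the $S$-lemma is exact, and every policy that meets the specifications is certified.

Throughout, $\Lambda\ge4$ is a known bound on $N,m,r,s$, on all dimensions, and on the norms of $J$, $A_t[\cdot]$, $B_t[\cdot]$, $J_t[\cdot]$, $F_i$ and $(\sum_kQ_k)^{-1}$. We also require
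\begin{equation}\label{ms}
\E\big[\|A_{j-1}[\theta_{j-1}]\cdots A_t[\theta_t]\|^2\,\big|\,\theta_t\big]\le\Lambda^2,\qquad 0\le t<j\le N .
\end{equation}
For a fixed mean-square stable system, the left side is bounded independently of $N$. Individual modes may be unstable, and individual paths may grow exponentially. Nothing is assumed about $C_t$ and $D_t$.

For $1\le\rho\le\Lambda$, we call a certified policy \emph{$(\Lambda,\rho)$-admissible} if
\begin{equation}\label{adm}
\E\|W\|_F^2\le\Lambda,\qquad \E|F_iW|^2_\Xi\le\rho\quad\text{for all } i \text{ and all }\Xi\in\mathcal Z.
\end{equation}
When all specifications have type (a), the second condition holds automatically with $\rho=1$.

\subsection{Contributions}

Theorem \ref{main} gives a design procedure that competes with all admissible policies, whatever their memory. The exponent in its running time does not depend on the horizon, the number of modes or the conditioning of the plant.

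The reason is as follows. The Lagrangian of the design problem is a sum of $r$ terms, each pairing one weight $F_i$ with its own second-moment matrix $\Xi_i$. The separation principle does not apply to such a sum. However, all constraints refer to the same uncertainty set, so an admissible policy has bounded cost when any weight is paired with any $\Xi_j$. We can therefore add to the Lagrangian a small multiple of the cost that pairs the sum of the weights with the average of the $\Xi_j$. This added cost obeys the separation principle, and its curvature is within a factor $O(r\rho/\eps)$ of that of the modified Lagrangian. Theorem \ref{core} bridges such a factor with logarithmically many levels of nested simulation.

Theorem \ref{pspace} shows that the tolerance cannot be removed in polynomial time unless PSPACE has polynomial-time randomized algorithms. Theorem \ref{query} shows that the exponent has the right order in $\eps$ for algorithms that only evaluate the sensor along chosen histories.

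\section{Convex design}

\begin{theorem}\label{main}
Assume the bounds of Section 3.4, including \eqref{ms}, and let $\eps\in(0,1)$. There is a randomized algorithm that either reports that no $(\Lambda,\rho)$-admissible policy exists, or returns a description of size $(\Lambda/\eps)^{O(1)}$ of a randomized policy. With probability at least $1-1/\Lambda$, the report is true or the returned policy is $\eps$-feasible.

The algorithm, and the on-line computation of the gains along any mode history, take an expected number of operations at most
\[
(\Lambda/\eps)^{O(\log(2r\rho/\eps))}.
\]
For a single specification of type (a), this bound improves to $(\Lambda/\eps)^{O(1)}$.
\end{theorem}

The proof uses the sensor only through the matrices $V_t$. The theorem therefore remains true when $C_t$ and $D_t$ are arbitrary functions of $\theta_0^t$, supplied by an oracle.

\subsection{Linear-quadratic problems comparable to a solvable one}

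Consider a finite scenario tree of depth $N$, and let $\E_t$ denote expectation given the node at time $t$. Let
\[
\sx_{t+1}=\sA_t\sx_t+\sB_t\su_t ,
\]
where $\sA_t$, $\sB_t$ and the input $\su_t$ are functions of that node. The initial state is given, and the input dimension may depend on $t$. For symmetric $M$, let $\OPT(M)$ be the minimum of $\E[\sx_N^\T M\sx_N]$. If this cost is strictly convex in the inputs on every subtree, dynamic programming gives $P_N=M$ and
\begin{equation}\label{ric}
\begin{aligned}
S_t&=[\sA_t\ \sB_t]^\T\,\E_t[P_{t+1}]\,[\sA_t\ \sB_t],\qquad G_t=(S_t^{uu})^{-1},\qquad K_t=-G_tS_t^{ux},\\
P_t&=(\sA_t+\sB_tK_t)^\T\,\E_t[P_{t+1}]\,(\sA_t+\sB_tK_t).
\end{aligned}
\end{equation}
Superscripts denote blocks. We compare $M$ with a reference matrix $M^0$ under the following hypotheses, in which $\kappa\ge1$.

\begin{itemize}
\item[(H1)] The horizon, the dimensions, $|\sx_0|$, $\|\sA_t\|$, $\|\sB_t\|$ and $\|M^0\|$ are at most $\Lambda$. At every node, $\E_t\|\sA_{j-1}\cdots\sA_t\|^2\le\Lambda^2$ for all $j>t$.
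\item[(H2)] We have $-M^0\preceq M\preceq M^0$. Every trajectory started from $\sx_t=0$ at any node satisfies
\[
\kappa\,\sx_N^\T M\sx_N\ \ge\ \sx_N^\T M^0\sx_N\ \ge\ \Lambda^{-1}\textstyle\sum_{j\ge t}|\su_j|^2 .
\]
\item[(H3)] At any node, $\Lambda^{O(1)}$ operations suffice to sample a child, to compute $\sA_t$ and $\sB_t$, and to compute the matrices $K_t$ and $G_t$ of the reference problem.
\end{itemize}

\begin{theorem}\label{core}
Assume (H1)--(H3). Let $\eta\in(0,1)$, and let $L$ be the least power of two with $L\ge1+\kappa\ln(2\kappa/\eta)$. There is a non-anticipative input $\su^\flat$ whose terminal state satisfies
\begin{equation}\label{gap}
\E[(\sx_N^\flat)^\T M\sx_N^\flat]\le\OPT(M)+\eta\,\OPT(M^0),\qquad \E|\sx^\flat_N|^2\le(\Lambda L)^{O(1)}.
\end{equation}
For every $\delta\in(0,1)$, each of the following tasks takes $\delta^{-2}(\Lambda L)^{O(\log 2L)}$ expected operations:
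\begin{itemize}
\item[(i)] estimating $\E[\sx_N^\flat(\sx_N^\flat)^\T]$ with mean-square Frobenius error at most $\delta^2$;
\item[(ii)] producing randomized inputs on-line whose terminal state $\hat\sx_N$ satisfies $\E|\hat\sx_N-\sx_N^\flat|^2\le\delta^2$.
\end{itemize}
If $M=M^0$, one may take $L=1$, and then $\su^\flat$ is optimal.
\end{theorem}

The proof is in Appendices A1--A3. We now bring the design problem into this form. Put $\eps'=\eps/16$.

\subsection{The Lagrangian and a separable majorant}

For each specification of type (c), introduce a deterministic center $c_i$. We have
\begin{equation}\label{center}
\E[(F_iw-c_i)(F_iw-c_i)^\T]\succeq F_i\Sigma_wF_i^\T,
\end{equation}
with equality for $c_i=F_i\mu_w$. Append the centers to the trajectory and write $\hat w=(w;c)=\hat W\xi$. Define $\hat F_i\hat w=F_iw-c_i$ for type (c), and $\hat F_i\hat w=F_iw$ otherwise.

Let $\chi$ be a scalar homogenizing variable, equal to $1$ for actual policies. To each specification we attach multipliers and a quadratic form $\ell_i$ in $(\chi,\hat W)$:
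\[
\begin{array}{lll}
\text{(a)}&\Xi_i\in\mathcal Z,&\ell_i=|\hat F_i\hat W|_{\Xi_i}^2;\\[4pt]
\text{(b)}&\Xi_i\in\mathcal Z,\ \begin{bmatrix}\Gamma_i&\Psi_i\\ \Psi_i^\T&\Xi_i\end{bmatrix}\succeq0,\ \tr\Gamma_i\le1,\quad&\ell_i=\chi\langle\Psi_i,\hat F_i\hat WI^\circ\rangle;\\[12pt]
\text{(c)}&\Xi_i=\Xi(\zeta_i),\ \Gamma_i\succeq0,\ \tr\Gamma_i\le1,&\ell_i=|\Gamma_i^{1/2}\hat F_i\hat W|^2_{\Xi_i}.
\end{array}
\]
In (b), the maximum of $\langle\Psi_i,Y\rangle$ for fixed $\Xi_i$ is $|Y|_{\Xi_i}$. The upper bound follows by writing $\Psi_i=\Gamma_i^{1/2}K\Xi_i^{1/2}$ with $\|K\|\le1$. If $|Y|_{\Xi_i}\ne0$, it is attained at $\Psi_i=Y\Xi_i/|Y|_{\Xi_i}$ and $\Gamma_i=Y\Xi_iY^\T/|Y|^2_{\Xi_i}$. Consequently a policy is certified exactly when, for suitable centers, $\E\ell_i\le1$ for all $i$ and all multipliers.

Let $p$ be a probability vector on the specifications. Let $\gamma$ collect $p$ and, for each $i$, the $i$-th multipliers scaled by $p_i$. These vectors form a compact convex set $\mathcal G$ of diameter $\Lambda^{O(1)}$, described by linear matrix inequalities of polynomial size. The Lagrangian $\ell_\gamma=\sum_ip_i\ell_i$ is linear in $\gamma$ and convex in $\hat W$.

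For $\lambda\in(0,1]$ define
\[
\bar\Xi=\sum_ip_i\Xi_i\in\mathcal Z,\qquad \Omega=\bar\Xi+\lambda I,\qquad
\bar F^\T\bar F=\sum_i\hat F_i^\T\hat F_i+\lambda I,\qquad q_\gamma=\chi^2+|\bar F\hat W|_\Omega^2 .
\]

\begin{proposition}\label{major}
We have $|\ell_\gamma|\le q_\gamma$, and $\ell_\gamma\ge0$ when $\chi=0$. One can choose $\lambda$, with $1/\lambda\le(\Lambda/\eps)^{O(1)}$, so that every $(\Lambda,\rho)$-admissible policy, with suitable centers, satisfies
\[
\E\ell_\gamma\le1,\qquad \E q_\gamma\le6r\rho\qquad\text{for all }\gamma\in\mathcal G.
\]
For a single specification of type (a), it also satisfies $\E q_\gamma\le2+\eps'$.
\end{proposition}

\begin{proof}
Since $\hat F_i^\T\hat F_i\preceq\bar F^\T\bar F$ and $\Gamma_i\preceq I$, types (a) and (c) give $0\le\ell_i\le|\bar F\hat W|^2_{\Xi_i}$. Since $\Xi_i$ is block diagonal, type (b) gives $|\ell_i|\le|\chi|\,|\bar F\hat W|_{\Xi_i}\le\chi^2+|\bar F\hat W|^2_{\Xi_i}$. Averaging with the weights $p_i$ proves the first assertion.

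For an admissible policy, take $c_i=F_i\mu_w$ evaluated at $\zeta_i$. Then $\E\ell_\gamma\le1$. By \eqref{adm}, $|c_i|^2\le\rho$. Because $\bar\Xi\in\mathcal Z$, the same condition gives $\E|\hat F_i\hat W|^2_{\bar\Xi}\le4\rho$ for every $i$. Now
\[
|\bar F\hat W|_\Omega^2=\sum_i|\hat F_i\hat W|_{\bar\Xi}^2+\lambda|\hat W|^2_{\bar\Xi}+\lambda\|\bar F\hat W\|_F^2 .
\]
We have $\E\|\hat W\|_F^2\le\Lambda+r\rho$ and $\tr\bar\Xi\le\Lambda^{O(1)}$. The last two terms therefore have expectation at most $\lambda\Lambda^{O(1)}$, and we choose $\lambda$ to make this at most $\eps'$. Then $\E q_\gamma\le1+4r\rho+\eps'\le6r\rho$. For a single specification of type (a), the first sum has expectation at most $1$ by \eqref{cert}.
\end{proof}

\subsection{Polynomial-time computation of the reference gains}

Fix $\gamma$. Treat the centers as an input chosen at time $-1$, before any observation, and put $V_{-1}=(1,0,\dots,0)$. Enlarge the plant state so that it contains $\xi$, the current $x_t$, and a record to which each block of $\hat w$ is added when it is generated. This gives a homogeneous Markov jump system with matrices $\hat A_t[\theta_t]$ and $\hat B_t[\theta_t]$. Let $X_t$ be the response matrix of its state to $\xi$. The record block of $X_N$ is $\hat W$.

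Put
\[
\Pi_t=\Omega V_t^\T(V_t\Omega V_t^\T)^\dagger V_t .
\]
Right multiplication by $\Pi_t$ projects each row onto the row space of $V_t$, orthogonally for $|\cdot|_\Omega$. In particular $\|\Pi_t\|^2\le\|\Omega\|/\lambda$. The row spaces increase with time, so
\begin{equation}\label{nest}
\Pi_i(I-\Pi_j)=0\qquad(i\le j).
\end{equation}

The \emph{lifted system} lives on the tree of mode histories. It has unconstrained matrix inputs $U_t$ and dynamics
\begin{equation}\label{lift}
X_{t+1}=\hat A_tX_t+\hat B_tU_t\Pi_t .
\end{equation}
Its state consists of the constant $\chi$, the matrix $X_t$, and a record of the unused parts $O_j=U_j(I-\Pi_j)$. Every non-anticipative lifted input defines deterministic centers and a policy \eqref{pol}, with
\begin{equation}\label{gain}
H_t=U_t\Omega V_t^\T(V_t\Omega V_t^\T)^\dagger .
\end{equation}
Conversely, every policy arises from $U_t=H_tV_t$, for which $O_t=0$.

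Let $\tau=\eps'/(6r\rho)$ and $\kappa=1+1/\tau$. Let $M^0$ and $M$ be the matrices of the terminal forms
\begin{equation}\label{forms}
q^+_\gamma=q_\gamma+\sum_t|O_t|_\Omega^2\qquad\text{and}\qquad\frac{\ell_\gamma+\tau q_\gamma^+}{1+\tau},
\end{equation}
respectively.

\begin{proposition}\label{sep}
The lifted system with these matrices satisfies (H1)--(H3), with this $\kappa$ and with $(\Lambda/\eps)^{O(1)}$ in place of $\Lambda$.
\end{proposition}

\begin{proof}
With zero input, the plant state at time $j$ is a transition product applied to $x_t$, plus at most $N$ transition products applied to vectors $J_i\xi$. The remaining coordinates are constant or record these states. Thus \eqref{ms} and Minkowski's inequality give the mean-square bound in (H1). The other bounds in (H1) follow from those on the data, on $\Omega$ and on $\Pi_t$.

Proposition \ref{major} gives $-M^0\preceq M\preceq M^0$. A trajectory started from zero has $\chi=0$, so the second form in \eqref{forms} is at least $q_\gamma^+/\kappa$. Its record $\hat W$ contains the blocks $U_j\Pi_j$, and hence
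\[
q_\gamma^+\ge\sum_j\big(\lambda|U_j\Pi_j|_\Omega^2+|O_j|_\Omega^2\big)\ge\lambda^2\sum_j\|U_j\|_F^2 .
\]
This proves (H2).

For (H3), first solve the state-feedback problem for the enlarged plant with terminal cost $|\bar F\hat w|^2$. By the Markov property, \eqref{ric} reduces to $m$ coupled equations per time step. Call the resulting value matrices $\hat P_t$, the gains $\hat K_t$, and the blocks $S_t^{uu}$ of this problem $\hat R_t$. We have $\hat R_t\succeq\lambda I$ because the input is recorded in $\hat w$. Completing squares in each column of $X_j\Omega^{1/2}$ gives, from any node and any lifted state,
\[
\E_t|\bar F\hat W|_\Omega^2=|\hat P_t^{1/2}X_t|_\Omega^2+\sum_{j\ge t}\E_t\big|\hat R_j^{1/2}(U_j\Pi_j-\hat K_jX_j)\big|_\Omega^2 .
\]
By orthogonality, the $j$-th square equals
\[
\big|\hat R_j^{1/2}(U_j-\hat K_jX_j)\Pi_j\big|_\Omega^2+\big|\hat R_j^{1/2}\hat K_jX_j(I-\Pi_j)\big|_\Omega^2 .
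\]
By \eqref{nest} and \eqref{lift}, the second term does not depend on the inputs chosen from time $t$ on. The choice $U_j=\hat K_jX_j\Pi_j$ annihilates both the first term and $O_j$. After minimization over the later inputs, the reference cost is therefore
\[
\big|\hat R_t^{1/2}(U_t-\hat K_tX_t)\Pi_t\big|_\Omega^2+|U_t(I-\Pi_t)|_\Omega^2
\]
plus terms independent of $U_t$. The reference gain is the map $X_t\mapsto\hat K_tX_t\Pi_t$. The reference matrix $G_t$ is the inverse of the matrix of the quadratic part of this expression in $U_t$. Both are computed from $\theta_0^t$ in polynomial time.
\end{proof}

\subsection{The design procedure}

\begin{proof}[Proof of Theorem \ref{main}]
For $\gamma\in\mathcal G$, apply Theorem \ref{core} to the lifted system with $\eta=1/\kappa$. Let $\hat W_\gamma$ be the response matrix produced by $\su^\flat$, and let $\varphi(\gamma)$ be the resulting value of $\E[\ell_\gamma+\tau q_\gamma^+]$. Then $\E\ell_\gamma(\hat W_\gamma)\le\varphi(\gamma)$. If an admissible policy exists, Proposition \ref{major} and \eqref{gap} give
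\begin{equation}\label{test}
\varphi(\gamma)\le(1+6r\rho\tau)+(1+\tau)\eta\cdot6r\rho=1+2\eps' .
\end{equation}

Define $g(\gamma)$ by $\langle g(\gamma),\gamma'\rangle=\E\ell_{\gamma'}(\hat W_\gamma)$. Both $g(\gamma)$ and $\varphi(\gamma)$ are linear functions of the terminal second-moment matrix, with polynomially bounded coefficients. By \eqref{gap}, some $B=(\Lambda/\eps)^{O(1)}$, $B\ge1$, bounds every $|g(\gamma)|$ and the diameter of $\mathcal G$.

Start at any $\gamma_1\in\mathcal G$ and perform $\bar k=\lceil(4B^2/\eps')^2\rceil$ rounds. In round $k$, use Theorem \ref{core}(i) to estimate $\varphi(\gamma_k)$ within $\eps'$ and $g(\gamma_k)$ within $\eps'/(2B)$. If the first estimate exceeds $1+3\eps'$, report that no admissible policy exists. Otherwise, with $\hat g_k$ the second estimate, set
\[
\gamma_{k+1}=\operatorname{proj}_{\mathcal G}\Big(\gamma_k+\hat g_k/\big(2\sqrt{\bar k}\big)\Big).
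\]
By Chebyshev's inequality and a union bound, a choice of $\delta$ with $1/\delta\le(\Lambda/\eps)^{O(1)}$ makes all estimates this accurate with probability at least $1-1/\Lambda$. We work on this event. A report is then true by \eqref{test}.

Suppose that no report is made, so that $\varphi(\gamma_k)\le1+4\eps'$ for all $k$. Expanding $|\gamma_{k+1}-\gamma|^2$ and telescoping gives the regret bound of \cite{Zink},
\[
\sum_k\langle\hat g_k,\gamma-\gamma_k\rangle\le2B^2\sqrt{\bar k}\qquad(\gamma\in\mathcal G).
\]
Average the $\bar k$ policies and their centers. The average has response matrix $\bar W=\bar k^{-1}\sum_k\hat W_{\gamma_k}$. By convexity, for every $\gamma\in\mathcal G$,
\[
\E\ell_\gamma(\bar W)\le\frac1{\bar k}\sum_k\langle g(\gamma_k),\gamma\rangle\le1+4\eps'+\frac{2B^2}{\sqrt{\bar k}}+\frac{\eps'}2\le1+5\eps' .
\]
Maximize over the multipliers of each specification, and use \eqref{center} for type (c). The corresponding quantities $(\E|F_iw|^2)^{1/2}$, $|F_i\mu_w|$ and $\|F_i\Sigma_wF_i^\T\|^{1/2}$ are then at most $1+5\eps'$ at all the required values of $\zeta$.

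The algorithm returns $\gamma_1,\dots,\gamma_{\bar k}$. On-line, the controller runs the procedure of Theorem \ref{core}(ii) for each $\gamma_k$ along the observed modes, and averages the gains \eqref{gain}. Its response matrix is within $\delta$ of $\bar W$ in root mean square. The three quantities above are seminorms of $W$, bounded by $\Lambda^{O(1)}(\E\|W\|_F^2)^{1/2}$ uniformly on $\mathcal D$. An inverse polynomial $\delta$ thus increases each of them by at most $\eps'$. Since $(1+6\eps')^2\le1+\eps$, the policy is $\eps$-feasible.

There are polynomially many calls to Theorem \ref{core}. Each has $\log 2L=O(\log(2r\rho/\eps))$, which gives the running time.

Finally, consider a single specification of type (a). Use $M=M^0$ and $L=1$, and define $\varphi(\gamma)=\E q_\gamma^+-1$. Here $\ell_\gamma\le q_\gamma^+-1$ when $\chi=1$, and \eqref{test} follows from the last assertion of Proposition \ref{major}. The rest of the argument is unchanged, and each call now has polynomial cost.
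\end{proof}

\section{Lower bounds}

\subsection{Two constraints and a sensor}

Both lower bounds use the following construction. The horizon is $N=k+2$, the modes are independent and uniform, and $\mathcal D$ is the unit ball. Noise and the initial state have no effect. A single coordinate $d\in[-1,1]$ of $\zeta$ enters the system and is stored in the state.

The input at time $0$ sets two registers $(\alpha,\beta)$ to values $(\alpha_0,\beta_0)$. Later inputs and modes modify them and finally determine a scalar state $a$. All outputs vanish except $y_{k+1}=gd$, where $g$ is a function of the mode history. Hence $a$ does not depend on $d$. Let $u$ be the scalar input used at time $k+1$. Given targets $(\bar\alpha,\bar\beta)$, impose two specifications of type (a):
\begin{equation}\label{two}
\begin{aligned}
\tfrac14\E\big[(1+d)^2+(u-a)^2+(\alpha_0-\bar\alpha)^2+(\beta_0-\bar\beta)^2\big]&\le1,\\
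\tfrac14\E\big[(1-d)^2+u^2\big]&\le1 .
\end{aligned}
\end{equation}

\begin{lemma}\label{gadget}
\emph{(i)} Suppose that the earlier inputs can start from $(\bar\alpha,\bar\beta)$ and ensure that $|a|\le2$ always and $a=0$ whenever $g=0$. Then \eqref{two} has a certified policy.

\emph{(ii)} Let $\sigma=\pm1$ and $|\bar\alpha-\sigma\bar\beta|\ge1$. Suppose that all non-anticipative inputs, randomized or not, satisfy
\[
\E[a^2\mathbf 1_{g=0}]\ge\tfrac12\,4^{-k}\,\E(\alpha_0-\sigma\beta_0)^2 .
\]
Then no policy is $\eps$-feasible for $\eps=4^{-k-4}$.
\end{lemma}

\begin{proof}
(i) The input $u=a(1+d)/2$ is affine in the observation. It equals $0$ if $g=0$, and $a(1+y_{k+1}/g)/2$ otherwise. Both inequalities hold at $d=\pm1$, and hence on $[-1,1]$ by convexity. Since $s=1$, the policy is certified.

(ii) Let $u_\pm$ be the last input of an $\eps$-feasible policy when $d=\pm1$. The first inequality at $d=1$ and the second at $d=-1$ give
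\[
\E\big[(u_+-a)^2+(\alpha_0-\bar\alpha)^2+(\beta_0-\bar\beta)^2\big]\le4\eps,\qquad \E u_-^2\le4\eps .
\]
On $\{g=0\}$ we have $u_+=u_-$, so $\E[a^2\mathbf 1_{g=0}]\le16\eps$. Also $(\E(\alpha_0-\sigma\beta_0)^2)^{1/2}\ge1-\sqrt{8\eps}\ge1/2$. The hypothesis now gives $16\eps\ge4^{-k}/8$, a contradiction.
\end{proof}

\subsection{Exact design}

\begin{theorem}\label{pspace}
It is PSPACE-hard to decide whether a policy \eqref{pol} can meet two specifications of type (a). This holds with two independent fair modes, no noise, one ellipsoid, and $\Lambda$ polynomial in the input length. It remains true under the promise that there is either a $(\Lambda,1)$-admissible policy or no $4^{-N-2}$-feasible policy.
\end{theorem}

\begin{proof}
Take a quantified Boolean formula with variables $\theta_1,\dots,\theta_k\in\{0,1\}$, quantified in this order, and with a matrix in conjunctive normal form. Deciding whether it is false is PSPACE-complete \cite{SM}.

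For each clause, load a register with $d$ at time $0$. At time $t$, set this register to zero if the value of $\theta_t$ satisfies the clause. Let $y_{k+1}$ be the sum of these registers. Then $g$ is the number of unsatisfied clauses.

The state also holds a scalar $b$, set by the previous input. At an existential variable, $(\alpha,\beta)$ is unchanged. At a universal variable, it becomes $(\alpha,b)$ if $\theta_t=0$ and $(b,\beta)$ if $\theta_t=1$. Note that $b$ is chosen before $\theta_t$ is seen. Let $a$ be the final value of $\alpha-\beta$, and let $(\bar\alpha,\bar\beta)=(1,0)$. All these updates are linear and depend only on the current mode. Every transition product is a zero--one matrix with at most one nonzero entry per row, so \eqref{ms} holds with polynomial $\Lambda$.

Suppose that the formula is false. We maintain the property that $\alpha=\beta$ or the residual formula is false. If $\alpha=\beta$, choose $b=\alpha$. At a false existential node, both children are false. At a false universal node, one child is false, and we choose $b\in\{\alpha,\beta\}$ so that the other child receives equal registers. At a leaf, $g=0$ therefore implies $a=0$. The registers stay in $\{0,1\}$, so Lemma \ref{gadget}(i) gives a certified policy with polynomially bounded response.

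Suppose that the formula is true. We claim that, at a true node with $j$ variables remaining, the conditional expectation of $a^2\mathbf 1_{g=0}$ is at least $4^{-j}(\alpha-\beta)^2$. This is clear for $j=0$. An existential node has a true child, which is reached with probability $1/2$. At a universal node both children are true, and
\[
\tfrac12(\alpha-b)^2+\tfrac12(b-\beta)^2\ge\tfrac14(\alpha-\beta)^2 .
\]
The claim follows by induction, and Lemma \ref{gadget}(ii) applies with $\sigma=1$.
\end{proof}

\subsection{The exponent}

In the \emph{sensor-oracle model}, all data are explicit except $C_t$ and $D_t$. These may depend on $\theta_0^t$, and a query returns them at one chosen history. As noted above, Theorem \ref{main} holds in this model.

\begin{theorem}\label{query}
Let $k\ge1$, let $\eps=4^{-k-4}$, and let $n\ge64^2$ be a power of $64$. There is a family of instances in the sensor-oracle model, with two specifications of type (a) and $\Lambda=O(nk)$, each of which has either a $(\Lambda,1)$-admissible policy or no $\eps$-feasible policy. Any randomized algorithm that distinguishes these cases with probability at least $2/3$ makes at least $n^{k/12}/3$ expected queries on some instance.
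\end{theorem}

For $n\ge1/\eps$, this is $(\Lambda/\eps)^{c\log(1/\eps)}$ or more, for an absolute $c>0$ and all large $n$. In this model, one constraint thus admits a fully polynomial scheme and two constraints do not.

\begin{proof}
Write $n=4^h$, and let $\mathcal H$ be the symmetric orthogonal matrix with entries $n^{-1/2}(-1)^{i\cdot j}$, where $i,j\in\mathbb F_2^{2h}$. Consider the tree of depth $k$ in which the children of each node are indexed by $\{1,2\}\times\mathbb F_2^{2h}$. Attach a sign $\sigma_v$ to each node. At an internal node $v$, let $f_v$ and $f_v'$ be the vectors of signs of the children $(1,i)$ and $(2,i)$, respectively. Call the signs \emph{consistent} if
\begin{equation}\label{cons}
\mathcal Hf_v=\sigma_vf'_v\qquad\text{at every internal node.}
\end{equation}
By Lemma \ref{rfs} in Appendix A4, finding the root sign of a consistent tree takes at least $n^{k/12}/3$ expected queries to the leaf signs.

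Take $\{1,2\}\times\mathbb F_2^{2h}$ as the mode set. The state holds $d,\alpha,\beta$ and a vector $b\in\mathbb R^n$ set by the previous input. For $1\le t\le k$, let
\[
(\alpha,\beta)\mapsto(\alpha,b_i)\ \text{ if }\theta_t=(1,i),\qquad
(\alpha,\beta)\mapsto((\mathcal Hb)_i,\beta)\ \text{ if }\theta_t=(2,i).
\]
Read the first component of $\theta_{k+1}$ as a fair sign $\varsigma$, and put $a=\alpha-\varsigma\beta$. Let $g=0$ if $\varsigma$ equals the sign of the leaf $(\theta_1,\dots,\theta_k)$, and $g=1$ otherwise. Take $(\bar\alpha,\bar\beta)=(1,1)$. A sensor query can be answered with one leaf query. Each row of each transition product has norm at most $2$, so the data satisfy the bounds of Section 3.4 with $\Lambda=O(nk)$.

If the root sign is $+1$, choose $b=\alpha f_v$ at node $v$. By \eqref{cons}, this preserves the relation $\alpha=\sigma_v\beta$ and keeps these registers in $\{\pm1\}$. Lemma \ref{gadget}(i) gives a certified policy, and its response satisfies $\E\|W\|_F^2=O(nk)$.

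For arbitrary inputs, the conditional expectation of $a^2\mathbf 1_{g=0}$ at a leaf $v$ is $\frac12(\alpha-\sigma_v\beta)^2$. At an internal node, the average of the corresponding squares over the children is
\[
\frac{|\alpha f_v-b|^2+|\mathcal Hb-\beta f_v'|^2}{2n}
=\frac{|\alpha f_v-b|^2+|b-\sigma_v\beta f_v|^2}{2n}\ \ge\ \frac14(\alpha-\sigma_v\beta)^2 .
\]
If the root sign is $-1$, induction shows that Lemma \ref{gadget}(ii) applies with $\sigma=-1$. An algorithm that distinguishes the two cases therefore finds the root sign.
\end{proof}

\section{Summary and Outlook}

For systems with polynomially bounded data and mean-square growth, a fixed number of centered, averaged quadratic specifications can be met to any fixed relative tolerance in randomized polynomial time, whenever a certified policy with polynomially bounded response exists. That policy may use the entire mode history. Exact design is PSPACE-hard already for two specifications, and the exponent of the scheme has the optimal order in $\eps$ in the sensor-oracle model.

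The constants in our exponents are large, and we make no claim of practical efficiency. For $s>1$, the scheme inherits the conservatism of the $S$-lemma test. We leave open whether the dependence of the exponent on $r$ is necessary, and whether an explicitly given sensor permits a smaller exponent than an oracle does.

\section{Appendices}

\subsection*{A1. Power series and truncation}

We begin the proof of Theorem \ref{core}. Put $M^1=M^0-M$ and $M(z)=M^0-zM^1$. By (H2), $0\preceq M^1\preceq2M^0$.

Fix a node at time $t$. Give the non-anticipative inputs on its subtree the squared norm $\E_t\sum_j|\su_j|^2$, and write $\sx_N=\mathcal A\sx_t+\mathcal B\su$. By (H1), conditioning and Minkowski's inequality, the maps $\mathcal A$ and $\mathcal B$ into square-integrable vectors have norms at most $\Lambda$ and $\sqrt N\Lambda^2$. The same bounds hold for the state at any intermediate time.

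Set $\mathcal T_i=\mathcal B^*M^i\mathcal B$. By (H2), $\mathcal T_0\succeq\Lambda^{-1}I$ and $0\preceq\mathcal T_1\preceq(1-1/\kappa)\mathcal T_0$. Hence
\[
\mathcal R(z)=(\mathcal T_0-z\mathcal T_1)^{-1}=\sum_{j\ge0}z^j\,\mathcal T_0^{-1/2}\big(\mathcal T_0^{-1/2}\mathcal T_1\mathcal T_0^{-1/2}\big)^j\mathcal T_0^{-1/2}
\]
converges for $|z|\le1$, and every coefficient has norm at most $\Lambda$.

For $z\in[0,1]$, the problem with terminal matrix $M(z)$ is strictly convex. Its optimal input and value matrix are
\[
\su(z)=-\mathcal R(z)\mathcal B^*M(z)\mathcal A\sx_t,\qquad
P_t(z)=\mathcal A^*M(z)\mathcal A-\mathcal A^*M(z)\mathcal B\mathcal R(z)\mathcal B^*M(z)\mathcal A .
\]
The first component of $\su(z)$ is $K_t(z)\sx_t$. By the Schur complement formula, $G_t(z)$ is the diagonal block of $\mathcal R(z)$ belonging to $\su_t$. Let $\Phi(j,t)$ be the closed-loop transition matrix of the gains $K(z)$. Then $\Phi(j,t)\sx_t$ is the state produced at time $j$ by $\su(z)$.

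All these objects are rational in $z$ and regular at $0$, so \eqref{ric} holds between their Taylor series. The formulas show that every coefficient of $K_t$, $G_t$, $P_t$ and $S_t$ is bounded by $\Lambda^{O(1)}$ at every node. They also bound every coefficient of $\Phi(j,t)$ by $\Lambda^{O(1)}$ in conditional root mean square.

At the root, expand $\su(z)=\sum_jz^j\su^{(j)}$ and $\sx_N(z)=\sum_jz^j\sx^{(j)}$. Define
\[
\su^\flat=\sum_{j<L}\su^{(j)},\qquad\text{so that}\qquad \sx_N^\flat=\sum_{j<L}\sx^{(j)}.
\]
The second bound in \eqref{gap} follows from the coefficient bounds.

For the first bound, let $a_j^2=\E[(\sx^{(j)})^\T M^0\sx^{(j)}]$, so that $a_0^2=\OPT(M^0)$. The stationarity condition $\mathcal B^*M(z)\sx_N(z)=0$ gives $\mathcal B^*M^0\sx^{(j)}=\mathcal B^*M^1\sx^{(j-1)}$ for $j\ge1$. For these $j$ we have $\sx^{(j)}=\mathcal B\su^{(j)}$, and therefore
\[
a_j^2=\E[(\sx^{(j)})^\T M^1\sx^{(j-1)}].
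\]
The Cauchy--Schwarz inequality for $M^1$ and (H2) give $a_1\le2a_0$, and $a_j\le(1-1/\kappa)a_{j-1}$ for $j\ge2$. The tail $\sx_N(1)-\sx_N^\flat$ lies in the range of $\mathcal B$. By stationarity at $z=1$, the excess cost of $\su^\flat$ equals the $M$-cost of this tail, which is at most
\[
\Big(\sum_{j\ge L}a_j\Big)^2\le4\kappa^2e^{-2(L-1)/\kappa}a_0^2\le\eta\,\OPT(M^0).
\]
This proves \eqref{gap}. If $M=M^0$, all the series are constant and $L=1$ gives the optimum.

\subsection*{A2. Random gains and splitting}

We compute with matrix polynomials modulo a power of $z$ not exceeding $z^L$. For $\omega\in(0,1]$, the norm
\[
\|X\|_\omega=\sum_j\omega^j\|X^{(j)}\|_F
\]
is submultiplicative, where $X^{(j)}$ is the coefficient of $z^j$. By A1 there is $\Delta=(\Lambda L)^{O(1)}$, with $\Delta\ge\max(2,N,L)$, that bounds the following in $\|\cdot\|_1$ modulo $z^L$, at every node:
\[
\sx_0,\quad[\sA_t\ \sB_t],\quad M(z),\quad K_t,\quad G_t,\quad S_t .
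\]
We also take $\Delta$ large enough that $\E_t\|\Phi(j,t)\|_1^2\le\Delta^2$.

A \emph{gain sampler of error $\delta$} returns at any node, using fresh randomness, a polynomial $\tilde K_t$ with $\E\|\tilde K_t-K_t\|_\omega^2\le\delta^2$. Along a random path from a node at time $t$, consider
\begin{equation}\label{loop}
X_{j+1}=(\sA_j+\sB_j\tilde K_j)X_j ,
\end{equation}
with $X_t$ given.

\begin{lemma}\label{small}
If $\delta\le1/(2\Delta^3)$, then for all $j\ge t$,
\[
(\E\|X_j\|_\omega^2)^{1/2}\le2\Delta\|X_t\|_\omega,\qquad
(\E\|X_j-\Phi(j,t)X_t\|_\omega^2)^{1/2}\le2\Delta^4\delta\|X_t\|_\omega .
\]
\end{lemma}

\begin{proof}
Variation of constants gives
\[
X_j-\Phi(j,t)X_t=\sum_{i=t}^{j-1}\Phi(j,i+1)\sB_i(\tilde K_i-K_i)X_i .
\]
Let $a=\max_i(\E\|X_i\|_\omega^2)^{1/2}$, which is finite. Given the node at time $i+1$ and the draws up to time $i$, the factor $\Phi(j,i+1)$ has second moment at most $\Delta^2$. Given the node at time $i$ and $X_i$, the gain error has second moment at most $\delta^2$. The sum thus has root mean square at most $N\Delta^2\delta a\le\Delta^3\delta a$. It follows that $a\le\Delta\|X_t\|_\omega+a/2$, and both bounds follow.
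\end{proof}

The lemma controls second moments only. A quadratic function of $X_N$ may still have exponentially large variance, so we estimate its mean by splitting paths.

\begin{lemma}\label{split}
Let $\delta\le1/(2\Delta^3)$. Let $X$ and $X'$ solve \eqref{loop} along the same path, with independent gain draws. Let $\mathfrak b$ be a bilinear map into a Euclidean space, computable in $\Delta^{O(1)}$ operations, with $|\mathfrak b(X,X')|\le\beta\|X\|_\omega\|X'\|_\omega$. Then $\E\,\mathfrak b(X_N,X_N')$ has an unbiased estimator whose second moment is at most $\Delta^{O(1)}\beta^2\|X_t\|_\omega^2\|X'_t\|_\omega^2$. On average, the estimator uses $\Delta^{O(1)}$ gain draws and other operations.
\end{lemma}

\begin{proof}
By scaling, assume that both initial norms equal one. A particle consists of a node and two polynomials of unit norm. Start with one particle.

A particle at time $j<N$ makes one step of \eqref{loop} for each polynomial, obtaining $X_+$ and $X'_+$, and samples a child node. Put $\pi=\|X_+\|_\omega\|X'_+\|_\omega$. Draw $\nu\in\{\lfloor\pi\rfloor,\lceil\pi\rceil\}$ with conditional mean $\pi$. Replace the particle by $\nu$ copies of the normalized pair at the child node, and let the copies evolve independently. The estimator is the sum of $\mathfrak b$ over the particles at time $N$.

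Along a line of descent the factors $\pi$ telescope. The expected number of particles at time $j$ is therefore $\E[\|X_j\|_\omega\|X'_j\|_\omega]$, which is at most $4\Delta^2$ by Lemma \ref{small}. This bounds the expected work.

Define the value of a particle as $\E\,\mathfrak b(X_N,X_N')$ for the unsplit process started from it. By Lemma \ref{small}, its norm is at most $4\Delta^2\beta$. By bilinearity, the total value of the particles at time $j$ is a martingale. It starts at the desired expectation and ends at the estimator.

Given a particle, $X_+$ and $X_+'$ are independent. Thus $\E\pi^2\le(2\Delta)^4$ and $\E\nu^2\le25\Delta^4$. Each particle contributes a conditionally independent term of variance at most $25\Delta^4(4\Delta^2\beta)^2$ to the martingale increment. The total variance is at most $N\cdot4\Delta^2\cdot400\Delta^8\beta^2$.
\end{proof}

Given the path, $X_N$ and $X_N'$ are independent, and each is affine in each of its independent gain draws. Consequently, \emph{the expectation in Lemma \ref{split} is unchanged if every $\tilde K_j$ is replaced by its mean at the corresponding node.}

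\subsection*{A3. Doubling the order}

Write $[X]_\ell$ for the truncation of a series to degrees below $\ell$, and put $\delta_0=1/(4\Delta^3)$.

\begin{proposition}\label{double}
For $\ell=1,2,4,\dots,L$, there is a procedure that returns, at any node, unbiased estimators of $[K_t]_\ell$ and $[G_t]_\ell$. They have degree below $\ell$ and root-mean-square errors at most $\delta_0$ in $\|\cdot\|_1$. The expected cost is $\Delta^{O(\log2\ell)}$.
\end{proposition}

\begin{proof}
For $\ell=1$, hypothesis (H3) gives both matrices exactly. Suppose that the procedure exists for some $\ell\le L/2$, and compute modulo $z^{2\ell}$.

Let $\bar K=[K]_\ell$ at every node, and let $\bar P$ be its cost matrix. That is, $\bar P_N=M(z)$ and $\bar P_t=\bar{\sA}_t^\T\E_t[\bar P_{t+1}]\bar{\sA}_t$, where $\bar{\sA}_t=\sA_t+\sB_t\bar K_t$. Completing the square in \eqref{ric} gives
\[
\bar P_t-P_t=(\bar K_t-K_t)^\T S_t^{uu}(\bar K_t-K_t)+\bar{\sA}_t^\T\,\E_t[\bar P_{t+1}-P_{t+1}]\,\bar{\sA}_t .
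\]
The first term is divisible by $z^{2\ell}$. Backward induction gives $\bar P_t\equiv P_t$ modulo $z^{2\ell}$.

Choose $\omega$ with $\omega^\ell=\delta_0/\Delta$. Then $\|K_t-\bar K_t\|_\omega\le\delta_0$. The order-$\ell$ procedure is therefore a gain sampler of error $2\delta_0=1/(2\Delta^3)$ in $\|\cdot\|_\omega$.

Sample a child of the given node. Apply Lemma \ref{split} from this child, with both initial polynomials equal to $[\sA_t\ \sB_t]$ and with $\mathfrak b(X,X')=X^\T M(z)X'$. For the Euclidean norm on coefficients, we may take $\beta=\omega^{-2\ell}\Delta=16\Delta^9$. By the observation after that lemma, the resulting estimator $\tilde S$ has mean
\[
[\sA_t\ \sB_t]^\T\,\E_t[\bar P_{t+1}]\,[\sA_t\ \sB_t]\equiv S_t .
\]
Its second moment in $\|\cdot\|_1$ is $\Delta^{O(1)}$, because $\|\cdot\|_1$ is at most $\sqrt L$ times the Euclidean norm.

Draw two such estimators $\tilde S,\tilde S'$, and two order-$\ell$ estimators $\tilde G,\tilde G'$ of $\bar G=[G_t]_\ell$, all independently. Set
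\[
G^{\rm new}=2\tilde G-\tilde G\,\tilde S^{uu}\,\tilde G',\qquad K^{\rm new}=-G^{\rm new}(\tilde S')^{ux}.
\]
We have
\[
G_t-(2\bar G-\bar GS_t^{uu}\bar G)=(G_t-\bar G)S_t^{uu}(G_t-\bar G)\equiv0 .
\]
By independence, $G^{\rm new}$ and $K^{\rm new}$ are unbiased for $[G_t]_{2\ell}$ and $[K_t]_{2\ell}$. By independence and submultiplicativity, their second moments are $\Delta^{O(1)}$. Averaging $\Delta^{O(1)}$ independent copies reduces both errors to $\delta_0$.

None of these exponents depends on $\ell$. Let $T(\ell)$ be the largest expected cost at any node. Each recursive call is decided on before its randomness is drawn, so $T(2\ell)\le\Delta^{O(1)}(T(\ell)+1)$. This gives the stated cost.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{core}]
Compute modulo $z^L$ with $\omega=1$, and write $X(1)$ for the sum of the coefficients of $X$. The order-$L$ procedure is a gain sampler with mean $[K]_L$. With this mean gain and $X_0=\sx_0$, the solution of \eqref{loop} has $X_N(1)=\sx_N^\flat$.

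For (i), apply Lemma \ref{split} from the root with $\mathfrak b(X,X')=X(1)X'(1)^\T$ and $\beta=1$, and average $\Delta^{O(1)}\delta^{-2}$ independent copies.

For (ii), average $\Delta^{O(1)}\delta^{-2}$ gain draws at each observed node, to reduce the gain error to $\delta/(2\Delta^5)$. Run \eqref{loop} from $X_0=\sx_0$, and apply the input $[\tilde K_tX_t]_L(1)$. The dynamics are linear and do not involve $z$, so the actual state is $X_t(1)$. Lemma \ref{small} bounds the root-mean-square terminal error by $\delta$.
\end{proof}

\subsection*{A4. Query complexity of consistent trees}

\begin{lemma}\label{rfs}
Let $n=4^h\ge64^2$ be a power of $64$. Suppose that a randomized algorithm queries leaf signs and finds the root sign of every consistent tree of depth $k$ with probability at least $2/3$. Then it makes at least $n^{k/12}/3$ expected queries on some consistent tree.
\end{lemma}

\begin{proof}
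We define a distribution on consistent trees. Choose the root sign uniformly. At each internal node $v$, choose independently and uniformly a matrix $R\in GL_{2h}(\mathbb F_2)$, a vector $c\in\mathbb F_2^h$ and a function $\psi:\mathbb F_2^h\to\{\pm1\}$. Write $Ri=(i_1;i_2)$ and $R^{-\T}j=(j_1;j_2)$, with blocks of length $h$. Set
\[
f_v(i)=(-1)^{i_1\cdot(i_2+c)}\psi(i_2),\qquad f'_v(j)=\sigma_v(-1)^{j_2\cdot(j_1+c)}\psi(j_1+c).
\]
Since $i\cdot j=i_1\cdot j_1+i_2\cdot j_2$, summing over $i_1$ in $(\mathcal Hf_v)(j)$ leaves only the term $i_2=j_1+c$. This proves \eqref{cons}.

Call the argument of $\psi$ the \emph{label} of the child. Given $R$, $c$ and $\sigma_v$, children with distinct labels have independent uniform signs. Two distinct children have the same label with probability at most $2^{-h}$. For children on the same side, this holds because $R$ and $R^{-\T}$ map a nonzero difference to a uniform nonzero vector. For children on opposite sides, it holds because $c$ is uniform.

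Consider an algorithm that makes $Q$ expected queries, without repetition, to the signs at some depth. We simulate it using queries to the signs one level higher. For each parent $v$, draw $(R,c)$ privately. Answer queries to its children with fresh uniform signs until two queried children share a label. At that point query $\sigma_v$, recover $\psi$ on the labels already used, extend it at random, and answer by the formulas from then on. This simulation has exactly the right distribution. It queries only the parents at which a collision occurs.

Put $b=2^{h/3}=n^{1/6}$. On average, at most $Q/b$ parents receive more than $b$ queries. Now fix $v$, and compare the simulation with a modified run in which the children of $v$ always receive fresh signs. The modified run is independent of the pair $(R,c)$ of $v$, and the two runs agree until the first colliding query at $v$. The probability of a collision among the first $b$ queries at $v$ is therefore at most $\binom b2 2^{-h}\le1/(2b)$ times the probability that some child of $v$ is queried. Summing over $v$, the simulation makes at most $3Q/(2b)$ expected queries.

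Start from an algorithm with $Q$ expected leaf queries and apply this reduction $k$ times. The resulting algorithm queries the root with probability at most $Q(3/(2b))^k$. When it does not query the root, it succeeds with probability at most $1/2$. Success probability $2/3$ thus requires
\[
Q\ge\tfrac13(2b/3)^k\ge\tfrac13\,n^{k/12}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{KL} G. Kotsalis, G. Lan, Robust affine control of linear stochastic systems. arXiv:1801.00170, 2018.
\bibitem{BBN} A. Ben-Tal, S. Boyd, A. Nemirovski, Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. {\it Math. Programming} 107:63--89, 2006.
\bibitem{KLN} G. Kotsalis, G. Lan, A. Nemirovski, Convex optimization for finite-horizon robust covariance control of linear stochastic systems. {\it SIAM J. Control Optim.} 59, 2021. arXiv:2007.00132.
\bibitem{CJ} H. J. Chizeck, Y. Ji, Optimal quadratic control of jump linear systems with Gaussian noise in discrete-time. {\it Proc. 27th IEEE Conf. on Decision and Control}, 1988.
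\bibitem{CFM} O. L. V. Costa, M. D. Fragoso, R. P. Marques, {\it Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{TIKK} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, D. Kuhn, Distributionally robust linear quadratic control. arXiv:2305.17037, 2023.
\bibitem{WGT} F. Wang, S. Ganguly, P. Tsiotras, Covariance steering of discrete-time Markov jump linear systems with multiplicative noise. arXiv:2604.19994, 2026.
\bibitem{SN} A. Shapiro, A. Nemirovski, On complexity of stochastic programming problems. In {\it Continuous Optimization}, Springer, 111--146, 2005.
\bibitem{LZ} G. Lan, Z. Zhou, Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324, 2017.
\bibitem{SHK} B. \c{S}en, Y. Hu, D. Kuhn, Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
\bibitem{ZJ} J. Zhang, P. Jaillet, Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
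\bibitem{CCG} S. Cetin, Y. Chen, D. A. Goldberg, Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.
\bibitem{Hewer} G. Hewer, An iterative technique for the computation of the steady state gains for the discrete optimal regulator. {\it IEEE Trans. Automatic Control} 16:382--384, 1971.
\bibitem{BK} R. P. Brent, H. T. Kung, Fast algorithms for manipulating formal power series. {\it J. ACM} 25:581--595, 1978.
\bibitem{EKL} J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis. {\it J. ACM} 57(6), 2010.
\bibitem{AV} D. Aldous, U. Vazirani, ``Go with the winners'' algorithms. {\it Proc. 35th FOCS}, 1994.
\bibitem{Zink} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent. {\it Proc. 20th ICML}, 2003.
\bibitem{Papa} C. H. Papadimitriou, Games against nature. {\it J. Comput. System Sci.} 31:288--301, 1985.
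\bibitem{DS} M. Dyer, L. Stougie, Computational complexity of stochastic programming problems. {\it Math. Programming} 106:423--432, 2006.
\bibitem{BV} E. Bernstein, U. Vazirani, Quantum complexity theory. {\it SIAM J. Comput.} 26:1411--1473, 1997.
\bibitem{AA} S. Aaronson, A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing. {\it Proc. 47th STOC}, 2015.
\bibitem{GS} U. Girish, R. Servedio, Forrelation is extremally hard. Preprint, 2025.
\bibitem{SM} L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time. {\it Proc. 5th STOC}, 1973.
\end{thebibliography}

\end{document}
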